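\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{{\theta^\star}}
\newcommand{\tv}{\mathrm{d}_{\mathsf{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}

\title{Gaussian Estimation from Coarse Data:\\ Efficient Algorithms without Convexity}
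\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample is coarse when the learner sees only the cell of a partition that contains it. Kalavasis, Mehrotra, Zampetakis, Zhou, and Zhu (2026) estimate a Gaussian mean from such samples in polynomial time, provided that the cells are convex and the covariance is known. For general cells the problem is NP-hard, and convexity has been regarded as the price of efficiency.

We show that both assumptions can be removed when the true parameters lie within a constant distance $D$ of an initial guess, however large that constant is. Given an oracle that samples a Gaussian conditioned on an observed cell, we obtain a polynomial-time approximation scheme for fitting the coarse distribution. It works for \emph{every} partition, and indeed for every randomized observation mechanism. If the mechanism preserves a constant fraction of the information, we recover the mean and covariance to error $\eps$ in time $\poly(d,1/\eps)$. For mean estimation with $D\le\sqrt{\log d}$, the algorithm uses $d^{O(D^2)}+O(d/\eps^2)$ samples.

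The exponent is optimal in the statistical query model. We prove a lower bound of $d^{\Omega(D^2)}$ for partitions that preserve $99\%$ of the information, although $O(d\log D)$ samples suffice with unbounded computation. As an application, we learn an arbitrary Gaussian in polynomial time, with no initial guess, whenever an arbitrarily selected constant fraction of the samples is exact. This covers data missing at random with a constant fraction of complete cases.
\end{abstract}

\tableofcontents

\section{Introduction}

Many measurements say where a value lies without saying what it is. Rounding locates a number in an interval, and a missing entry locates a vector on a line. Often the set of possible values is not convex. A phase is known only modulo a period, a detector may lose a sign, and an ``out of range'' flag does not say which limit was crossed. In Roy's model of self-selection \cite{Roy}, one sees the largest of several wages without seeing which one it is.

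Statisticians treat these situations together as \emph{coarse data} \cite{HR}. The standard tool is the EM algorithm \cite{DLR}, which may stop at a local optimum of the likelihood. This paper asks when the global optimum can be found efficiently if the hidden data are Gaussian.

\paragraph{Problem Setup.}
An unknown partition $\cP$ divides $\R^d$ into cells. Nature draws $x\sim\cN(\mu^\star,\Sigma^\star)$ and reveals the cell containing $x$. The learner can sample a Gaussian of its choice conditioned on a revealed cell, and knows that $(\mu^\star,\Sigma^\star)$ is within distance $D$ of $(0,I)$. The partition is \emph{$\alpha$-information preserving} if coarsening retains at least an $\alpha$ fraction of the total variation distance between the truth and each alternative.

\paragraph{The Convexity Barrier.}
Fotakis, Kalavasis, Kontonis, and Tzamos \cite{FKKT} showed that the log-likelihood is concave in the mean when the cells are convex. For general cells, they proved that fitting the coarse distribution to inverse-polynomial accuracy is NP-hard. An unknown covariance can destroy concavity even when the cells are convex.

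\paragraph{Prior Algorithmic Results.}
Kalavasis, Mehrotra, Zampetakis, Zhou, and Zhu \cite{KMZZZ} gave a polynomial-time algorithm for convex cells and $\Sigma^\star=I$. It uses $\widetilde O(dD^2/\alpha^4+d/(\alpha^4\eps^2))$ samples, which is $\widetilde O(d/\eps^2)$ for constant $D$ and $\alpha$. They left unknown covariance and non-Gaussian data open. For general cells, to our knowledge, no polynomial-time algorithm was known even with $\Sigma^\star=I$ and constant $D$ and $\alpha$. This raises two questions.
\begin{itemize}
\item[\textbf{Q1.}] Does information preservation make estimation tractable for cells of arbitrary shape, and with unknown covariance?
\item[\textbf{Q2.}] What determines the complexity for general partitions? Is there a statistical--computational gap?
\end{itemize}

\paragraph{Our Contributions.}
We answer Q1 positively at every constant distance $D$, and we show that this distance determines the exponent of the running time.
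\begin{itemize}[label=$\blacktriangleright$,leftmargin=*]
\item \textbf{Efficient Algorithms (Theorems~\ref{thm:tv} and~\ref{thm:param}):} For fixed $D$ and accuracy, we fit the coarse distribution in polynomial time with no assumption on the partition. Under information preservation we recover the mean and covariance, with the same leading term as \cite{KMZZZ} in the case of the mean.
\item \textbf{Matching Lower Bound (Theorem~\ref{thm:sq}):} Our cost for mean estimation is $d^{O(D^2)}$, and statistical query algorithms need $d^{\Omega(D^2)}$.
\item \textbf{Partially Exact Data (Theorem~\ref{thm:exact}):} If a constant fraction of the samples is observed exactly, then neither an initial guess nor an information-preservation assumption is needed.
\end{itemize}
For convex cells and known covariance, the algorithm of \cite{KMZZZ} remains preferable, since it is also polynomial in $D$ and $1/\alpha$.

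\paragraph{Algorithmic Techniques.}
EM fills in the hidden points using the current guess, and keeps only their first two moments. We instead learn a smoothed version of their whole density. We then move along the gradient and Hessian of that density \emph{at a random point}. Whenever the guess fits the data poorly, this move approaches the truth with a probability that does not depend on the dimension. This holds even at a local optimum of the likelihood.

\paragraph{Lower Bound Techniques.}
We hide each sample among $e^{\Theta(D^2)}$ decoys. A learner who knows the direction of the mean can pick out the sample, so almost no information is lost. A duality argument adjusts the decoys so that this direction is invisible to the first $\Omega(D^2)$ moments.

\subsection{Related Works}

\paragraph{Learning from Coarse Data.}
The closest works are \cite{FKKT,KMZZZ}, discussed above. Kalavasis, Mehrotra, and Zhou \cite{KMZ} handle non-convex partitions from a starting point inside a region where the negative log-likelihood is convex, and they verify this condition for self-selection. See \cite{Zhou} for later progress on that model. Our starting point need not lie in such a region.

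\paragraph{Missing and Truncated Data.}
Daskalakis, Gouleakis, Tzamos, and Zampetakis \cite{DGTZ} learn Gaussians truncated to a known set. Our application borrows their initialization and their use of anti-concentration. Efficient algorithms for particular known missingness mechanisms appear in \cite{BDGW}. Data missing not at random under realizable contamination are studied in \cite{VPHK,DKP,CKK}; in that model the learner cannot sample the hidden values conditionally. Statistical rates under general missingness at random are obtained in \cite{CN}.

\paragraph{Sources of the Techniques.}
Estimating a density ratio through its Hermite coefficients follows \cite{KTZ}. Gradients of smoothed functions are used to find relevant directions in \cite{DMN,DKKTZ}. Combining conformal maps with complex hypercontractivity is in the spirit of \cite{EI}. Our selection step uses a robust test from the line of work \cite{BBS,Sur}, and our final phase is a local analysis of stochastic EM in the style of \cite{BWY}. The lower bound uses the hidden-direction method of \cite{DKS17}, which builds on \cite{FGRVX}. The decoys are inspired by hard instances for list-decodable estimation \cite{DKS18}.

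\section{Preliminaries}

\paragraph{Notation.}
\begin{itemize}[label=$\blacktriangleright$,leftmargin=*]
\item \textbf{Parameters.} For $\theta=(\mu,\Sigma)$, write $\cN_\theta=\cN(\mu,\Sigma)$ and $\|\theta\|^2=\|\mu\|_2^2+\|\Sigma\|_F^2$, with the corresponding inner product. Let $\theta^\circ=(0,I)$. For known $D,\kappa\ge1$, the parameter set is the convex set
\[
\Theta=\{\theta:\ \|\theta-\theta^\circ\|\le D,\ \ \kappa^{-1}I\preceq\Sigma\preceq\kappa I\}.
\]
The case $\kappa=1$ is mean estimation. Unless stated otherwise, the constants $c,C$ and those in $O(\cdot)$ depend only on $\kappa$. By \cite[Theorem 1.8]{AAL}, for $\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:tv}
c\min\{1,\|\theta-\theta'\|\}\le\tv(\cN_\theta,\cN_{\theta'})\le C\|\theta-\theta'\|.
\end{equation}

\item \textbf{Gaussian Space.} Let $\gamma$ be the standard Gaussian measure, and let $\|g\|_s$ be the $L^s(\gamma)$ norm of a function $g$. The orthonormal Hermite polynomials are $H_\omega$, where $\omega$ is a multi-index, and $g^{=j}$ is the degree-$j$ Hermite part of $g$. Put $U_zg=\sum_jz^jg^{=j}$. For $\rho\in(0,1)$ this is the smoothing $U_\rho g(x)=\E_{G\sim\gamma}\,g(\rho x+\sqrt{1-\rho^2}\,G)$. Hypercontractivity gives $\|g\|_s\le(s-1)^{j/2}\|g\|_2$ for $s\ge2$ and polynomials $g$ of degree at most $j$.
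\end{itemize}

\subsection{The Coarse Observations Model}

\begin{definition}[Coarsening Mechanism]
A mechanism is a Markov kernel from $\R^d$ to a standard Borel space. It does not depend on the parameter, and the learner need not know it. Applied to $X\sim\cN_\theta$, it produces an observation $Y$, whose law is denoted $\cQ_\theta$. The learner receives independent samples from $\cQ_\ts$ for an unknown $\ts\in\Theta$.
\end{definition}

A partition is the mechanism that outputs the cell of $X$. Mixtures of partitions are mechanisms as well.

\begin{definition}[$\alpha$-Information Preservation \cite{FKKT}]
A mechanism is $\alpha$-information preserving if $\tv(\cQ_\theta,\cQ_\ts)\ge\alpha\,\tv(\cN_\theta,\cN_\ts)$ for all $\theta\in\Theta$.
\end{definition}

Our algorithms use the observations only through the following oracle.

\begin{assumption}[Sampling Oracle]\label{asmp}
Given an observation $Y$ and $\theta\in\Theta$, the oracle returns a fresh draw from the conditional law of $X$ given $Y$, computed under $X\sim\cN_\theta$.
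\end{assumption}

We call this \emph{imputing under $\theta$}. For a partition, it means sampling $\cN_\theta$ conditioned on the observed cell. Up to truncation to a large box, this is Assumption~1 of \cite{KMZZZ}. For data missing at random, the oracle samples an explicit Gaussian. For a cell of non-negligible mass, rejection sampling with a membership test implements it. An approximate oracle suffices if its total variation error is small compared with the inverse of the number of calls.

The \emph{cost} of an algorithm is its total number of samples, oracle calls, and operations. We assume exact real arithmetic and Gaussian draws. Matrix square roots and the Euclidean projection $\Pi_\Theta$, which is an eigendecomposition followed by a one-dimensional search, count as $\poly(d)$ operations.

\section{Our Results}

Section~\ref{sec:alg} states the algorithmic results, Section~\ref{sec:lb} the lower bounds, and Section~\ref{sec:app} the application.

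\subsection{Polynomial-Time Gaussian Estimation from Arbitrary Partitions}\label{sec:alg}

The first result does not even require identifiability. It is proved in Appendix~\ref{app:tv}.

\begin{theorem}[Learning the Coarse Distribution]\label{thm:tv}
Under Assumption~\ref{asmp}, there is an algorithm that, for every mechanism, every $\ts\in\Theta$, and every $\eps\in(0,1)$, outputs $\wh\theta\in\Theta$ with
\[
\tv(\cQ_{\wh\theta},\cQ_\ts)\le\eps
\]
with probability at least $0.99$. Its cost is $d^{O(k)}\exp\big(O(kD^2/\eps^8)\big)$, where $k=D^2+\log(2/\eps)$.
\end{theorem}

Under information preservation, the dependence on $1/\eps$ becomes polynomial. The proof is in Appendix~\ref{app:param}.

\begin{theorem}[Coarse Parameter Estimation]\label{thm:param}
Suppose also that the mechanism is $\alpha$-information preserving, with $\alpha$ known. Let $k=D^2+\log(2/\alpha)$. Put $d_\Theta=d$ if $\kappa=1$, and $d_\Theta=d^2$ otherwise. There is an algorithm that outputs $\wh\theta\in\Theta$ with $\|\wh\theta-\ts\|\le\eps$ with probability at least $0.98$. It uses
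\[
m=d^{O(k)}\exp\big(O(kD^2/\alpha^{16})\big)+O\Big(\frac{d_\Theta}{\alpha^4\eps^2}\Big)
\]
samples and has cost $m\cdot\poly(d)$.
\end{theorem}

We add three remarks.
\begin{enumerate}[leftmargin=*]
\item For constant $\alpha$ and $\kappa$, the first term is $d^{O(D^2)}$ when $D\le\sqrt{\log d}$. It is quasi-polynomial when $D$ and $1/\alpha$ are polylogarithmic in $d$. The dependence on $\kappa$ is large, and we have not optimized it.
\item We have $\mathsf{KL}(\cN_\ts\|\gamma)=\frac12\big(\|\mu^\star\|_2^2+\sum_i(s_i-1-\log s_i)\big)$, where the $s_i$ are the eigenvalues of $\Sigma^\star$. A bound on this divergence therefore bounds both $D$ and $\kappa$. After an affine change of coordinates, it suffices to know any Gaussian at constant divergence from the truth.
\item A composition of mechanisms is a mechanism. The theorems thus apply to coarsened non-Gaussian data generated from a latent Gaussian, such as log-normal, multivariate $t$, and multivariate probit data. The oracle must then impute the latent vector.
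\end{enumerate}

\subsection{Lower Bounds for General Partitions}\label{sec:lb}

A statistical query (SQ) of tolerance $\tau$ is a measurable function $\phi$ from observations to $[-1,1]$. It is answered by any number within $\tau$ of $\E_{\cQ_\ts}\phi$. Answering by an empirical average takes about $1/\tau^2$ samples. The next theorem is proved in Appendix~\ref{app:sq}.

\begin{theorem}[Statistical Query Lower Bound]\label{thm:sq}
There are absolute constants $c,C>0$ such that the following holds for $\kappa=1$ and $C\le D\le d^{1/8}$. Consider $0.99$-information preserving partitions whose cells have at most $\lceil e^{D^2/16}\rceil$ points. Suppose that an SQ algorithm finds $\wh\mu$ with $\|\wh\mu-\mu^\star\|_2<D/2$, with probability $2/3$, on every such instance. Then it makes at least $2^{c\sqrt d}$ queries or uses a tolerance below $d^{-cD^2}$.

This holds even under the promise that imputing under $\mu$ selects a point $x$ of the cell with probability proportional to $e^{\ip{\mu}{x}}$.
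\end{theorem}

Under the promise, a query can simulate the sampling oracle by itself, so the oracle gives no additional power. In contrast, Lemma~\ref{lem:select} applied to a constant-accuracy net of $\Theta$ solves these instances with $O(d\log D)$ samples in exponential time. General partitions therefore exhibit a statistical--computational gap in the SQ model, and Theorem~\ref{thm:param} matches its exponent up to a constant factor.

The second factor in Theorem~\ref{thm:tv} is also needed, up to the power of $1/\eps$. The following variant of the hardness result of \cite{FKKT} holds already at radius one.

\begin{proposition}[Hardness at High Accuracy]\label{prop:np}
Let $D=\kappa=1$. No algorithm achieves the guarantee of Theorem~\ref{thm:tv} in time $\exp((d/\eps)^{o(1)})$, unless every problem in NP has a randomized algorithm running in time $\exp(n^{o(1)})$.
\end{proposition}

\subsection{Application to Partially Exact Data}\label{sec:app}

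Suppose that with some unknown probability $s(x)$ the mechanism outputs $x$ itself, marked as exact. Otherwise it outputs an arbitrary unmarked observation. The exact samples can be badly biased, because $s$ is arbitrary.

\begin{theorem}[Estimation from Partially Exact Data]\label{thm:exact}
Let $\cN_\ts$ be any nondegenerate Gaussian on $\R^d$, and suppose that $\E_{\cN_\ts}s\ge\beta$ for a known $\beta>0$. Assume that the sampling oracle accepts all nondegenerate Gaussians. There is an algorithm that outputs $\wh\theta$ with $\tv(\cN_{\wh\theta},\cN_\ts)\le\eps$ with probability at least $0.97$. It uses $m=(2d)^{C_\beta}+C_\beta d^2/\eps^2$ samples and has cost $m\cdot\poly(d)$, where $C_\beta$ depends only on $\beta$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. A special case is data \emph{missing at random} \cite{Rub}. Here a set $O$ of coordinates is revealed with a probability that, for each $O$, is a function of $x_O$ alone. That probability cancels in Bayes' rule, so imputation is ordinary Gaussian conditioning. Theorem~\ref{thm:exact} then gives a polynomial-time algorithm with no oracle, for every unknown mechanism of this kind that leaves a constant fraction of complete cases.

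\section{Overview of Main Proofs}\label{sec:overview}

The central object is the law of the imputed data. Fix a guess $\theta$, and let $\E_\theta$ refer to the joint law of $(X,Y)$ when $X\sim\cN_\theta$. Define
\begin{equation}\label{eq:ratios}
L=\frac{d\cN_\ts}{d\cN_\theta},\qquad
\ell(Y)=\E_\theta[L(X)\mid Y],\qquad
r(X)=\E_\theta[\ell(Y)\mid X].
\end{equation}
Then $\ell=d\cQ_\ts/d\cQ_\theta$. Suppose that we draw $Y\sim\cQ_\ts$ and impute $X$ under $\theta$. The resulting pair has density $\ell(Y)$ relative to the joint law under $\theta$. Hence the imputed point has density $r$ relative to $\cN_\theta$.

The following observation turns $r$ into a bounded test that separates the \emph{hidden} Gaussians.

\begin{proposition}[Imputation Yields a Witness]\label{prop:witness}
For every mechanism,
\[
\E_{\cN_\theta}\min\{r,2\}\le1
\qquad\text{and}\qquad
\E_{\cN_\ts}\min\{r,2\}\ge1+\tv(\cQ_\theta,\cQ_\ts)^2.
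\]
\end{proposition}

\begin{proof}
The first claim holds because $r$ is a density. For the second, note that the law of $Y$ given $X$ does not depend on the parameter. Jensen's inequality gives
\[
\E_{\cN_\ts}\min\{r,2\}\ge\E_{\cQ_\ts}\min\{\ell,2\}=\E_{\cQ_\theta}\big[\ell\min\{\ell,2\}\big].
\]
For $\ell\ge0$ we have $\ell\min\{\ell,2\}=2\ell-1+\min\{(\ell-1)^2,1\}\ge2\ell-1+(1-\ell)_+^2$. Now take expectations, and use $\E_{\cQ_\theta}\ell=1$ and $\E_{\cQ_\theta}(1-\ell)_+=\tv(\cQ_\theta,\cQ_\ts)$.
\end{proof}

\subsection{Main Algorithmic Ideas (Theorems~\ref{thm:tv} and~\ref{thm:param})}

Choose coordinates in which $\cN_\theta=\gamma$, and suppose that $\tv(\cQ_\theta,\cQ_\ts)\ge\eps$.

\paragraph{Challenge and Idea I (Learning the Witness).}
The function $r$ can be as complicated as the partition, so we cannot hope to learn it. Its smoothing $U_\rho r$, however, is close to a polynomial of degree $O(D^2+\log(1/\eps))$. Smoothing does not lose the signal, because $\cN_\ts$ is itself the smoothing of another Gaussian $\cN'$, obtained by extrapolating past the truth. So $\min\{U_\rho r,2\}$ separates $\gamma$ from $\cN'$. With unknown covariance, $r$ need not be square integrable. We therefore use complex hypercontractivity to approximate $U_\rho r$ in $L^q$ for $q$ close to $1$.

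\paragraph{Challenge and Idea II (From a Witness to a Direction).}
We now hold a bounded function whose mean increases by $\Omega(\eps^2)$ along the path from $\gamma$ to $\cN'$. By the heat equation, the rate of increase is an average of $\ip{V(y)}{\ts-\theta}$. Here $V(y)$ consists of the gradient and Hessian at $y$ of a slightly smoothed copy of the function. Boundedness gives $\|V(y)\|=O(1)$ in every dimension. We cannot sample $y$ from the Gaussians along the path, since they are unknown. But they all overlap the first one by an amount independent of $d$. A random $V(y)$ therefore makes progress with dimension-free probability, and restarts do the rest.

\paragraph{Challenge and Idea III (High Accuracy).}
The search above is exponential in a power of $1/\eps$, so we run it only to accuracy $\Theta(\alpha^2)$. Within distance $\Theta(\alpha)$ of the truth, information preservation alone forces the expected EM step to point toward $\ts$. Stochastic gradient steps then finish the job.

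\subsection{The Lower Bound (Theorem~\ref{thm:sq})}

\paragraph{Step I (Matching Moments).}
Let $\mu^\star=Du$ for a hidden unit vector $u$. Place the sample in a list with $M-1$ standard Gaussian decoys, where $M\approx e^{D^2/16}$. The sample almost always has the largest $u$-coordinate in the list, yet it shifts low-degree moments by only $e^{-\Omega(D^2)}$. We cancel this shift exactly by reweighting the list. The reweighting preserves the law of each single entry under $\mu=0$. Because of this constraint, the imputation rule reveals nothing about $u$.

\paragraph{Step II (From Lists to Cells).}
Different lists overlap, so they do not form a partition. We cut the space into tiny pieces and match the pieces at random according to the law of the list. With high probability, a fixed query cannot tell the resulting cells from the lists.

\section{Conclusion}

Within any constant distance of an initial guess, Gaussian estimation from coarse data is tractable for every mechanism that preserves a constant fraction of the information and admits imputation. For the mean, the complexity in the SQ model is $d^{\Theta(D^2)}$. What convexity provides is polynomial dependence on $D$ and $1/\alpha$.

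Several questions remain. We do not know whether the initial guess can be dropped when each cell is a union of boundedly many convex sets. We have not determined the right dependence on $\kappa$, $\alpha$, or $\beta$. It would also be interesting to treat exponential families that have no latent Gaussian representation.

\appendix

\section{Proof of Theorem~\ref{thm:tv} (Learning the Coarse Distribution)}\label{app:tv}

\paragraph{Outline.}
Appendix~\ref{app:com} compares nearby Gaussians, and Appendix~\ref{app:learn} learns a smoothed density. Appendix~\ref{app:step} analyzes one step of the search. Appendix~\ref{app:select} selects among candidates, and Appendix~\ref{app:together} combines these parts. Throughout, we fix
\[
\lambda=4\kappa^2,\qquad q=1+\frac1{2\lambda^2},\qquad q'=\frac q{q-1},\qquad
\rho=\sqrt{1-\frac1{2\kappa^2}},\qquad\sigma=\frac1{2\kappa}.
\]

\subsection{Change of Measure}\label{app:com}

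Let $L=d\cN(a,I+B)/d\gamma$, where $B$ is diagonal with entries $b_i>-1$. If $\delta>0$ and $\delta b_i<1$ for all $i$, then completing the square in each coordinate gives
\begin{equation}\label{eq:renyi}
\log\E_\gamma L^{1+\delta}=\sum_i\Big[-\frac\delta2\log(1+b_i)-\frac12\log(1-\delta b_i)+\frac{\delta(1+\delta)a_i^2}{2(1-\delta b_i)}\Big].
\end{equation}

\begin{lemma}\label{lem:com}
There is a constant $C_0=C_0(\kappa)$ with the following property. Let $G_1,G_2$ be Gaussians whose covariances have spectra in $[1/\lambda,\lambda]$ and whose parameters are within distance $4\kappa D$. Then $\|dG_1/dG_2\|_{L^q(G_2)}\le e^{C_0D^2}$. Consequently, for every measurable $g$ with values in $[0,1]$,
\[
\E_{G_1}g\le e^{C_0D^2}(\E_{G_2}g)^{1/q'}.
\]
\end{lemma}

\begin{proof}
An affine map takes $G_2$ to $\gamma$ and $G_1$ to $\cN(a,I+B)$, where $B$ is diagonal, $1+b_i\in[\lambda^{-2},\lambda^2]$, and $\|(a,B)\|\le4\lambda\kappa D$. Apply \eqref{eq:renyi} with $\delta=q-1$, so that $|\delta b_i|\le1/2$. The linear terms of the two logarithms cancel. By Taylor's theorem, the $i$-th summand is $O(a_i^2+b_i^2)$. This proves the first claim. The second follows from H\"older's inequality and $g^{q'}\le g$.
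\end{proof}

\subsection{Learning the Smoothed Density}\label{app:learn}

We use complex hypercontractivity with equal exponents. The one-dimensional statement extends to $\R^d$ by Fubini's theorem.

\begin{fact}[\cite{Epp,Jan}]\label{fact:hyper}
Let $1<q<\infty$, and let $z\in\mathbb C$ satisfy $|q-2|\,|1-z^2|\le q(1-|z|^2)$. Then $\|U_zg\|_q\le\|g\|_q$ for every complex polynomial $g$ on $\R^d$.
\end{fact}

\begin{lemma}[Low-Degree Approximation in $L^q$]\label{lem:approx}
There is $w\in(0,1)$, depending only on $\kappa$, such that the following holds. For every integer $K\ge1$ there are reals $m_0,\dots,m_K$, computable in time $\poly(K)$, with $|m_j|\le1/(1-w)$ and
\[
\Big\|U_\rho g-\sum_{j\le K}m_jg^{=j}\Big\|_q\le\frac{w^{K+1}}{1-w}\|g\|_q
\qquad\text{for all }g\in L^q(\gamma).
\]
\end{lemma}

\begin{proof}
Put $b=\frac2\pi\arccos(2/q-1)\in(0,1)$, and define $\varphi(\zeta)=\tanh(b\artanh\zeta)$ on the open unit disk. For $z=\varphi(\zeta)$ we have $\frac{1+z}{1-z}=\big(\frac{1+\zeta}{1-\zeta}\big)^b$, whose argument lies in $(-b\pi/2,b\pi/2)$. Hence $|z|<1$ and
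\[
\frac{1-|z|^2}{|1-z^2|}=\cos\arg\frac{1+z}{1-z}\ge\frac{2-q}q,
\]
so Fact~\ref{fact:hyper} applies to $z$. Also $\varphi(0)=0$, and $\varphi(w)=\rho$ for $w=\tanh(b^{-1}\artanh\rho)$.

Write $\varphi(\zeta)^j=\sum_{n\ge j}c_{nj}\zeta^n$. The coefficients are real, and $|c_{nj}|\le1$ by Cauchy's estimate. For a polynomial $g$,
\[
U_{\varphi(\zeta)}g=\sum_{n\ge0}\zeta^ng_n,\qquad\text{where }g_n=\sum_{j\le n}c_{nj}g^{=j}.
\]
The left side is holomorphic in $\zeta$ and has $L^q$ norm at most $\|g\|_q$. Cauchy's estimate gives $\|g_n\|_q\le\|g\|_q$. Now set $\zeta=w$ and drop the terms with $n>K$. This proves the bound for polynomials, with $m_j=\sum_{n=j}^Kc_{nj}w^n$. Both operators in the statement are bounded on $L^q(\gamma)$, and polynomials are dense, so the bound holds for all $g$.
\end{proof}

\begin{lemma}\label{lem:learn}
Let $r$ be a probability density relative to $\gamma$ with $\|r\|_q\le e^{C_0D^2}$, and let $\eta\in(0,1)$. Given samples from this density, one can compute at cost $(2d)^{O(D^2+\log(1/\eta))}$ a polynomial $\wh R$ such that $\|\wh R-U_\rho r\|_1\le\eta$ with probability at least $1/2$.
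\end{lemma}

\begin{proof}
Choose $K=O(D^2+\log(1/\eta))$ so that the error in Lemma~\ref{lem:approx} for $g=r$ is at most $\eta/2$. Let $\wh r_\omega$ be the average of $H_\omega$ over $n$ samples, and put $\wh R=\sum_{|\omega|\le K}m_{|\omega|}\wh r_\omega H_\omega$. Each $\wh r_\omega$ has mean $\E_\gamma[rH_\omega]$. Its variance is at most
\[
\frac1n\E_\gamma[rH_\omega^2]\le\frac1n\|r\|_q\|H_\omega\|_{2q'}^2\le\frac1ne^{C_0D^2}(2q'-1)^K.
\]
There are at most $(d+1)^K$ indices. So for a suitable $n=(2d)^{O(K)}e^{C_0D^2}/\eta^2$ we have $\E\|\wh R-\sum_{j\le K}m_jr^{=j}\|_2^2\le\eta^2/8$. Markov's inequality finishes the proof.
\end{proof}

\subsection{One Step of the Search}\label{app:step}

Given $\theta=(\mu,\Sigma)\in\Theta$ and $\eps\in(0,1)$, choose $\eta$ so that
\begin{equation}\label{eq:eta}
\eta+2e^{C_0D^2}\eta^{1/q'}\le\eps^2/2.
\end{equation}
We may take $\log(1/\eta)=O(k)$, where $k=D^2+\log(2/\eps)$. The procedure $\textsc{Step}(\theta,\eps)$ is as follows.
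\begin{enumerate}[leftmargin=*]
\item Draw fresh observations, impute each under $\theta$, and apply $x\mapsto\Sigma^{-1/2}(x-\mu)$. Compute $\wh R$ from these points by Lemma~\ref{lem:learn}. Let $f$ be $\wh R$ clipped to $[0,2]$, and let $F(y)=\E_{G\sim\gamma}f(y+\sigma G)$.
\item Draw $y\sim\cN(0,(1-\sigma^2)I)$.
\item Compute a Monte Carlo estimate $\wh V$ of
\[
V(y)=\Big(\frac1\rho\,\Sigma^{-1/2}\nabla F(y),\ \ \frac1{2\rho^2}\,\Sigma^{-1/2}\nabla^2F(y)\,\Sigma^{-1/2}\Big).
\]
To do so, use $O(d^2D^2/\eps^4)$ draws of $G$ in the formulas
\begin{equation}\label{eq:derivs}
\nabla F(y)=\frac{\E[(f(y+\sigma G)-1)G]}\sigma,\qquad
\nabla^2F(y)=\frac{\E[(f(y+\sigma G)-1)(GG^\top-I)]}{\sigma^2}.
\end{equation}
\item Return $\theta^+=\Pi_\Theta(\theta+h\wh V)$, where $h=\eps^2/(512\kappa^6)$.
\end{enumerate}
The cost of the procedure is $(2d)^{O(k)}$.

\begin{lemma}[Dimension-Free Progress]\label{lem:step}
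If $\tv(\cQ_\theta,\cQ_\ts)\ge\eps$, then with probability at least $e^{-O(k)}$,
\[
\|\theta^+-\ts\|^2\le\|\theta-\ts\|^2-\frac{\eps^4}{4096\kappa^6}.
\]
\end{lemma}

\begin{proof}
Let $\Delta=\ts-\theta$, so that $\|\Delta\|\le2D$. In the coordinates $z=\Sigma^{-1/2}(x-\mu)$, the guess is $\gamma$ and the truth is $\cN(a,I+B)$, where
\begin{equation}\label{eq:whiten}
a=\Sigma^{-1/2}(\mu^\star-\mu),\qquad B=\Sigma^{-1/2}(\Sigma^\star-\Sigma)\Sigma^{-1/2}.
\end{equation}
We have $\|(a,B)\|\le\kappa\|\Delta\|$, and the spectrum of $I+B$ lies in $[\kappa^{-2},\kappa^2]$. By \eqref{eq:ratios}, the imputed density $r$ is obtained from $L$ by two conditional expectations. Hence $\|r\|_q\le\|L\|_q\le e^{C_0D^2}$, and Lemma~\ref{lem:learn} applies. Condition on an outcome with $\|\wh R-U_\rho r\|_1\le\eta$.

\emph{The function $f$ separates two Gaussians.} Put $a'=a/\rho$, $B'=B/\rho^2$, and $\cN'=\cN(a',I+B')$. By the choice of $\rho$, the spectrum of $I+B'$ lies in $[1/(2\kappa^2),2\kappa^2]$, and $\|(a',B')\|\le4\kappa D$. If $W\sim\cN'$ and $G\sim\gamma$ are independent, then $\rho W+\sqrt{1-\rho^2}\,G\sim\cN(a,I+B)$.

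Let $f_0=\min\{U_\rho r,2\}$. Then $\E_\gamma f_0\le1$, and $f_0\ge U_\rho\min\{r,2\}$ pointwise. Proposition~\ref{prop:witness} gives
\[
\E_{\cN'}f_0\ge\E_{\cN(a,I+B)}\min\{r,2\}\ge1+\eps^2.
\]
Clipping is $1$-Lipschitz, so $\E_\gamma|f-f_0|\le\eta$. Lemma~\ref{lem:com} applied to $|f-f_0|/2$ gives $\E_{\cN'}|f-f_0|\le2e^{C_0D^2}\eta^{1/q'}$. By \eqref{eq:eta},
\begin{equation}\label{eq:gap}
\E_{\cN'}f-\E_\gamma f\ge\eps^2/2.
\end{equation}

\emph{The field $V$ is bounded.} We have $|f-1|\le1$. Also $\E\ip{v}{G}^2=\|v\|_2^2$ for vectors $v$, and $\E\ip{A}{GG^\top-I}^2=2\|A\|_F^2$ for symmetric matrices $A$. Cauchy--Schwarz in \eqref{eq:derivs} gives $\|\nabla F(y)\|_2\le1/\sigma$ and $\|\nabla^2F(y)\|_F\le\sqrt2/\sigma^2$. Thus $\|V(y)\|^2\le8\kappa^3+32\kappa^6$, and so $\|V(y)\|\le7\kappa^3$ for all $y$.

\emph{The field $V$ often points toward the truth.} For $t\in[0,1]$, let $\Gamma_t=\cN(ta',(1-\sigma^2)I+tB')$. Its covariance has spectrum in $[1/\lambda,\lambda]$. We have $\E_{\Gamma_0}F=\E_\gamma f$ and $\E_{\Gamma_1}F=\E_{\cN'}f$.

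The density $p_t$ of $\Gamma_t$ satisfies $\partial_tp_t=-\ip{a'}{\nabla p_t}+\frac12\ip{B'}{\nabla^2p_t}$. Since $F$ and its first two derivatives are bounded, integration by parts gives
\[
\frac d{dt}\E_{\Gamma_t}F=\E_{\Gamma_t}\Big[\ip{a'}{\nabla F}+\frac12\ip{B'}{\nabla^2F}\Big]=\E_{\Gamma_t}\ip{V}{\Delta}.
\]
By \eqref{eq:gap}, the right side is at least $\eps^2/2$ for some $t$. Let $S=\{y:\ip{V(y)}{\Delta}\ge\eps^2/4\}$. Since $\ip{V}{\Delta}\le14\kappa^3D$ everywhere, $\Gamma_t(S)\ge\eps^2/(56\kappa^3D)$. Lemma~\ref{lem:com} then gives
\[
\Gamma_0(S)\ge\Big(\frac{\eps^2e^{-C_0D^2}}{56\kappa^3D}\Big)^{q'}=e^{-O(k)}.
\]
The procedure draws $y$ from $\Gamma_0$, so $y\in S$ with at least this probability.

\emph{The step makes progress.} A single draw of $G$ gives an unbiased estimate of $V(y)$ with second moment $O(d^2)$. Hence $\|\wh V-V(y)\|\le\eps^2/(16D)$ with conditional probability at least $1/2$. If also $y\in S$, then $\ip{\wh V}{\Delta}\ge\eps^2/8$ and $\|\wh V\|\le8\kappa^3$. Projection onto $\Theta$ does not increase the distance to $\ts$. Therefore
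\[
\|\theta^+-\ts\|^2\le\|\Delta\|^2-\frac{h\eps^2}4+64\kappa^6h^2=\|\Delta\|^2-\frac{\eps^4}{4096\kappa^6}.\qedhere
\]
\end{proof}

\subsection{Selecting a Candidate}\label{app:select}

The mechanism is unknown, so we cannot sample from $\cQ_\theta$. We compare candidates through estimated likelihood ratios instead.

\begin{lemma}\label{lem:select}
Let $\eta\in(0,1)$ and $\theta_1,\dots,\theta_N\in\Theta$. Suppose that $\tv(\cQ_{\theta_a},\cQ_\ts)\le\eta$ for some unknown index $a$. Using $O(\eta^{-2}\log(2N))$ samples, one can find $j$ with $\tv(\cQ_{\theta_j},\cQ_\ts)\le4\sqrt\eta$ with probability at least $0.995$. The cost is $\poly(N,d,e^{D^2}/\eta)$.
\end{lemma}

\begin{proof}
Let $L_i=d\cN_{\theta_i}/d\gamma$ and $\ell_i(Y)=\E_{\theta^\circ}[L_i(X)\mid Y]=d\cQ_{\theta_i}/d\cQ_{\theta^\circ}$. For each observation $Y$, impute $m$ times under $\theta^\circ$, and let $\wh\ell_i>0$ be the average of $L_i$ over these points. Let $S_{ij}$ be the average of $(\wh\ell_i-\wh\ell_j)/(\wh\ell_i+\wh\ell_j)$ over the observations. Output the index $j$ that minimizes $\max_iS_{ij}$.

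Write $L_i=\min\{L_i,T\}+(L_i-T)_+$. For $Y\sim\cQ_{\theta^\circ}$, this gives
\[
\E|\wh\ell_i-\ell_i|\le T/\sqrt m+2T^{1-q}\|L_i\|_q^q.
\]
By Lemma~\ref{lem:com}, the right side is at most $\eta/4$ for suitable $T,m\le(e^{D^2}/\eta)^{O(1)}$. For positive numbers,
\[
\Big|\frac{x'-y'}{x'+y'}-\frac{x-y}{x+y}\Big|\le\frac{2(|x-x'|+|y-y'|)}{x+y}.
\]
Now let $Y\sim\cQ_{\theta_a}$, which has density $\ell_a\le\ell_a+\ell_j$. Replacing $\wh\ell$ by $\ell$ in the statistic for the pair $(a,j)$ then changes its mean by at most $\eta$. The mean after this replacement is
\[
\E_{\cQ_{\theta_a}}\frac{\ell_a-\ell_j}{\ell_a+\ell_j}
=\frac12\,\E_{\cQ_{\theta^\circ}}\frac{(\ell_a-\ell_j)^2}{\ell_a+\ell_j}
\ge\tv(\cQ_{\theta_a},\cQ_{\theta_j})^2,
\]
where the last step is Cauchy--Schwarz.

The statistic lies in $[-1,1]$, so drawing $Y$ from $\cQ_\ts$ changes its mean by at most $2\eta$. By Hoeffding's inequality, with probability at least $0.995$,
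\[
S_{aj}\ge\tv(\cQ_{\theta_a},\cQ_{\theta_j})^2-4\eta\qquad\text{for all }j.
\]
Since $S_{ia}=-S_{ai}$, we get $\max_iS_{ia}\le4\eta$. The output $j$ therefore satisfies $S_{aj}\le4\eta$. Hence $\tv(\cQ_{\theta_j},\cQ_\ts)\le\sqrt{8\eta}+\eta\le4\sqrt\eta$.
\end{proof}

\subsection{Putting It Together}\label{app:together}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Put $\eps_1=\eps^2/16$ and $T=\lceil4096\kappa^6D^2/\eps_1^4\rceil+1$. A \emph{walk} starts at $\theta^\circ$ and applies $\textsc{Step}(\cdot,\eps_1)$ a total of $T$ times, with fresh samples each time.

Call a step from $\theta$ \emph{good} if $\tv(\cQ_\theta,\cQ_\ts)<\eps_1$, or if it makes the progress stated in Lemma~\ref{lem:step}. Given the past, each step is good with probability at least $p=e^{-O(k)}$. The initial squared distance to $\ts$ is at most $D^2$, so the $T$ steps cannot all make progress. Thus, with probability at least $p^T$, a walk visits some $\theta$ with $\tv(\cQ_\theta,\cQ_\ts)<\eps_1$.

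Run $\lceil6p^{-T}\rceil$ independent walks. One of them visits such a point with probability at least $1-e^{-6}$. Apply Lemma~\ref{lem:select} with $\eta=\eps_1$ to all visited points. The output has error at most $4\sqrt{\eps_1}=\eps$ with probability at least $0.99$. The total cost is $d^{O(k)}e^{O(kT)}$, as claimed.
\end{proof}

\section{Proof of Theorem~\ref{thm:param} (Coarse Parameter Estimation)}\label{app:param}

Given $\theta=(\mu,\Sigma)\in\Theta$, impute one fresh observation under $\theta$ to obtain $x$. Put $z=\Sigma^{-1/2}(x-\mu)$ and
\[
S=\Big(\Sigma^{-1/2}z,\ \ \tfrac12\Sigma^{-1/2}(zz^\top-I)\Sigma^{-1/2}\Big).
\]
If $\kappa=1$, replace the second component by zero.

\begin{lemma}[Local Drift without Convexity]\label{lem:local}
There are constants $c_1,c_2>0$ such that the following holds. If the mechanism is $\alpha$-information preserving and $\Delta=\ts-\theta$ satisfies $\|\Delta\|\le c_1\alpha$, then
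\[
\E\ip{S}{\Delta}\ge c_2\alpha^2\|\Delta\|^2\qquad\text{and}\qquad\E\|S\|^2=O(d_\Theta).
\]
\end{lemma}

\begin{proof}
We use the notation of \eqref{eq:ratios} and \eqref{eq:whiten}. Let $t=\|(a,B)\|\le\kappa\|\Delta\|$, and take $c_1\le1/(2\kappa)$ so that $t\le1/2$. We have $\ip{S}{\Delta}=g(z)$, where
\[
g(z)=\ip{a}{z}+\tfrac12\ip{B}{zz^\top-I}.
\]
This polynomial has $\E_\gamma g=0$ and $\|g\|_2^2=\|a\|_2^2+\frac12\|B\|_F^2$. A direct computation gives the first identity below, and \eqref{eq:renyi} with $\delta=1$ gives the second:
\[
\E_\gamma[(L-1)g]=\|g\|_2^2+\tfrac12a^\top Ba,\qquad
\|L-1\|_2^2=\|g\|_2^2+a^\top Ba+O(t^4).
\]
Expanding the square, we conclude that $\|L-1-g\|_2\le Ct^2$.

Let $\chi^2=\E_\theta(\ell-1)^2$, which equals $\E_\theta[(\ell-1)(L-1)]$. Then
\[
\E\ip{S}{\Delta}=\E_\theta[(\ell-1)g]=\chi^2-\E_\theta[(\ell-1)(L-1-g)]\ge\chi^2-Ct^2\chi.
\]
Information preservation and \eqref{eq:tv} give $\chi\ge2\tv(\cQ_\theta,\cQ_\ts)\ge c\alpha\|\Delta\|$. If $c_1$ is small enough, then $Ct^2\le\chi/2$, which proves the first claim. For the second,
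\[
\E\|S\|^2=\E_\theta\big[\ell\,\|S\|^2\big]\le\|L\|_2\,\big(\E_\gamma\|S\|^4\big)^{1/2}=O(d_\Theta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
Apply Theorem~\ref{thm:tv} with accuracy a sufficiently small constant times $\alpha^2$. By information preservation and \eqref{eq:tv}, its output $\theta_1$ satisfies $\|\theta_1-\ts\|\le c_1\alpha/2$ with probability at least $0.99$. Condition on this event.

Let $\mathcal B$ be the ball of radius $c_1\alpha/2$ around $\theta_1$. For $t\ge2$, set
\[
\theta_t=\Pi_{\mathcal B}\,\Pi_\Theta\Big(\theta_{t-1}+\frac{S_t}{c_2\alpha^2t}\Big),
\]
where $S_t$ is a fresh copy of $S$ at $\theta_{t-1}$. Neither projection increases the distance to $\ts$. The map $\Pi_{\mathcal B}$ moves a point toward $\theta_1\in\Theta$, so all iterates lie in $\Theta\cap\mathcal B$. Hence Lemma~\ref{lem:local} applies at every step.

Writing $e_t=\E\|\theta_t-\ts\|^2$, we obtain $e_t\le(1-2/t)e_{t-1}+Cd_\Theta/(\alpha^4t^2)$. Multiplying by $t(t-1)$ and summing gives $e_n\le Cd_\Theta/(\alpha^4n)$. Markov's inequality with $n=O(d_\Theta/(\alpha^4\eps^2))$ completes the proof.
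\end{proof}

\section{Proofs of Theorem~\ref{thm:sq} and Proposition~\ref{prop:np} (Lower Bounds)}\label{app:sq}

\paragraph{Outline.}
We construct a law on lists that matches Gaussian moments, realize it by a partition, check information preservation, and then bound what queries can reveal. Until Appendix~\ref{app:np}, $D$ exceeds a large absolute constant, and
\[
\eta=e^{-D^2/16},\qquad M=\lceil1/\eta\rceil,\qquad k=\lfloor D^2/1000\rfloor,\qquad
\delta=\Pr_{t\sim\cN(0,1)}[t>D/2].
\]
Since $\delta\le\eta^2/2$, we have $M\delta\le\eta$. We also have $1/M\le\eta$.

\subsection{Matching Moments}

In this subsection, $\E$ is taken over a standard Gaussian vector $t\in\R^M$. Let
\[
\bar L(t)=\frac1M\sum_{i=1}^Me^{Dt_i-D^2/2}.
\]
Let $\mathcal H$ be the set of measurable $h:\R^M\to[-1,1]$ such that $\E[h\mid t_i]=0$ for every $i$.

\begin{lemma}\label{lem:moments}
There is $h\in\mathcal H$ such that $A=(1+h)\bar L$ satisfies $\E[Ap]=\E p$ for every polynomial $p$ of degree at most $k$.
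\end{lemma}

\begin{proof}
Constant $p$ causes no difficulty, since $\E[h\bar L]=0$ for all $h\in\mathcal H$. The set $\mathcal H$ is convex and weakly compact in $L^2$. Its image under $h\mapsto(\E[h\bar LH_\omega])_{1\le|\omega|\le k}$ is therefore convex and compact. We need this image to contain $(-\E[\bar LH_\omega])_\omega$. By the separation theorem, it suffices to prove the following claim. For every $p$ of degree at most $k$ with $\E p=0$ and $\|p\|_2=1$, some $h\in\mathcal H$ satisfies
\begin{equation}\label{eq:dual}
\E[h\bar Lp]\ge|\E[\bar Lp]|.
\end{equation}

\emph{Preliminary bounds.} Fix such a $p$. The Hermite coefficients of $e^{Dt_i-D^2/2}$ are $D^j/\sqrt{j!}$. Put
\[
\Lambda=\sum_{j=1}^{2k}\frac{D^{2j}}{j!}\le100^{2k}e^{D^2/100}\le e^{D^2/50}.
\]
The part of $\bar L$ in degrees $1$ to $2k$ has squared norm $\Lambda/M\le\Lambda\eta\le1$. Hypercontractivity gives $\|p\|_4\le3^{k/2}$, and H\"older's inequality gives $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$. Hence
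\begin{equation}\label{eq:prelim}
|\E[\bar Lp]|\le\sqrt{\Lambda\eta},\qquad\E[\bar Lp^2]\le\sqrt2\cdot3^k,\qquad\E|p|\ge3^{-k}.
\end{equation}
Let $p_i$ be the average of $p$ over $t_i$, and let $\iota_i=\|p-p_i\|_2$. Each Hermite term of $p$ involves at most $k$ variables, so $\sum_i\iota_i^2\le k$. Thus $\frac1M\sum_i\iota_i\le\sqrt{k\eta}$.

\emph{The choice of $h$.} Let $E_i$ be the event that $t_j\le D/2$ for all $j\ne i$. Define
\[
s_i=\sgn(p_i)-\E[\sgn(p_i)\mid E_i],\qquad
g=\sum_i\big(\mathbf 1\{t_i>D/2\}-\delta\big)\,\mathbf 1_{E_i}s_i.
\]
Each summand of $g$ is a mean-zero function of $t_i$ times a mean-zero function of the other coordinates. Hence $\E[g\mid t_j]=0$ for every $j$.

We have $|s_i|\le2$. If no coordinate exceeds $D/2$, then $|g|\le2M\delta\le2$. If only $t_i$ does, then $g=(1-\delta)s_i$. If two or more do, then $g=0$. Therefore $h=g/2$ belongs to $\mathcal H$.

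\emph{Proof of \eqref{eq:dual}.} Let $\E_i$ denote expectation when $t_i\sim\cN(D,1)$ and the other coordinates are standard. Then
\[
\E[g\bar Lp]=\frac1M\sum_i\Big(\E_i[s_ip_i]+\E_i[s_i(p-p_i)]+\E_i[(g-s_i)p]\Big).
\]
We bound the three terms in turn.
\begin{itemize}[leftmargin=*]
\item Neither $s_i$ nor $p_i$ depends on $t_i$, and $\E p_i=0$. So the first term equals $\E|p_i|\ge3^{-k}-\iota_i$.
\item With the other coordinates fixed, $p-p_i$ is a mean-zero polynomial in $t_i$ of degree at most $k$. So the second term is at most $2\sqrt\Lambda\,\iota_i$ in absolute value.
\item Under $\E_i$, with probability at least $1-M\delta\ge1-\eta$, only $t_i$ exceeds $D/2$. Hence $\E_i(g-s_i)^2\le4\delta^2+16\eta\le25\eta$. By Cauchy--Schwarz and \eqref{eq:prelim}, the average of the third terms is at most $6\cdot3^{k/2}\sqrt\eta$ in absolute value.
\end{itemize}
Altogether,
\[
\E[g\bar Lp]\ge3^{-k}-(1+2\sqrt\Lambda)\sqrt{k\eta}-6\cdot3^{k/2}\sqrt\eta
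\ge e^{-D^2/900}-O\big(De^{-D^2/50}\big).
\]
For large $D$ this exceeds $2e^{-D^2/50}\ge2\sqrt{\Lambda\eta}$. Together with \eqref{eq:prelim}, this proves \eqref{eq:dual}.
\end{proof}

\subsection{From Lists to Cells}

Fix $h$ as in Lemma~\ref{lem:moments}, and fix a unit vector $u\in\R^d$. On $(\R^d)^M$, define
\[
w(x_1,\dots,x_M)=1+h(\ip{u}{x_1},\dots,\ip{u}{x_M}).
\]
This is a density relative to $\gamma^{\otimes M}$, and each of its $M$ marginals is $\gamma$.

Let $L_\mu=d\cN(\mu,I)/d\gamma$. Let $\mathcal W_\mu$ be the law of the set $\{x_1,\dots,x_M\}$ when the tuple has density $w\cdot\frac1M\sum_iL_\mu(x_i)$. Equivalently, choose $i$ uniformly, draw $x_i\sim\cN(\mu,I)$, and draw the remaining points with conditional density $w\le2$. We call the remaining points decoys.

For a partition $\cP$, write $\cQ^\cP_\mu$ for the law of the cell of $X\sim\cN(\mu,I)$. The next lemma is a randomized version of the classical approximation of couplings by measure-preserving maps \cite{Bro}.

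\begin{lemma}\label{lem:realize}
For every $\zeta>0$ there is a random partition $\cP$ of $\R^d$ into cells of size $1$ or $M$ with two properties.
\begin{enumerate}[label=(\roman*)]
\item Under $\gamma$, the point $X$ is conditionally uniform on its cell.
\item For every query $\phi$ and every $\mu$ with $\|\mu\|_2\le D$, we have $\E_\cP\big|\E_{\cQ^\cP_\mu}\phi-\E_{\mathcal W_\mu}\phi\big|\le\zeta$.
\end{enumerate}
\end{lemma}

By Bayes' rule, (i) gives the imputation rule promised in Theorem~\ref{thm:sq}.

\begin{proof}
Identify $(\R^d,\gamma)$ with $[0,1)$ under Lebesgue measure through a Borel isomorphism. Cut $[0,1)$ into equal intervals $I_1,\dots,I_n$. For $a\in[n]^M$, let $W(a)$ be the integral of $w$ over $I_{a_1}\times\dots\times I_{a_M}$. Let $w_n$ be the average of $w$ on these boxes. Then $w_n\to w$ in $L^1$.

Cut every interval into $N$ equal pieces. For each $a$, form $\lfloor nNW(a)/M\rfloor$ groups of type $a$. Such a group receives one piece from each of $I_{a_1},\dots,I_{a_M}$, and all pieces are drawn uniformly without replacement. The marginals of $w$ are uniform, so at most $N$ pieces are requested from any interval. The unused pieces have total measure at most $Mn^{M-1}/N$, and their points become singleton cells.

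Within a group, identify each piece affinely with $\R/\mathbb Z$, and draw independent uniform shifts $\xi_1,\dots,\xi_M$. For each $s\in\R/\mathbb Z$, make one cell from the points $s+\xi_i$ of the $i$-th piece, $i\in[M]$. Since the pieces have equal measure, (i) holds.

For (ii), first take $\mu=0$. Draw $X,X'\sim\gamma$ independently of each other and of $\cP$. As $N\to\infty$, they lie in distinct groups with probability tending to $1$, and the types of these groups converge to independent draws from $W$. The $2M$ pieces of two distinct groups are within total variation $O(M^2/N)$ of independent uniform pieces. The shifts make the positions inside the pieces independent and uniform. So the cells of $X$ and $X'$ converge jointly, in total variation, to two independent sets drawn from $w_n$.

Now $\E_\cP(\E_{\cQ_0^\cP}\phi-\E_{\mathcal W_0}\phi)^2$ is the expected product of the values of $\phi-\E_{\mathcal W_0}\phi$ at these two cells. Taking first $n$ and then $N$ large makes it as small as we wish, uniformly over $|\phi|\le1$.

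For general $\mu$, both $d\cQ^\cP_\mu/d\cQ^\cP_0$ and $d\mathcal W_\mu/d\mathcal W_0$ equal the average of $L_\mu$ over the observed set. Replacing $L_\mu$ by $\min\{L_\mu,T\}$ changes each expectation in (ii) by at most $\E_\gamma L_\mu^2/T\le e^{D^2}/T$. Take $T=4e^{D^2}/\zeta$. Then apply the case $\mu=0$, with accuracy $\zeta/(2T)$, to the product of $\phi/T$ and the truncated average.
\end{proof}

\subsection{Information Preservation}

\begin{lemma}\label{lem:ip}
Let $\mu^\star=Du$. If $\zeta$ is small enough, then with probability at least $0.99$ the partition $\cP$ is $0.99$-information preserving.
\end{lemma}

\begin{proof}
Let $\mathcal E_1$ be the event that the observed set has a point with $\ip{u}{x}>7D/8$. Let $\mathcal E_2$ be the event that it has two points with $\ip{u}{x}>D/2$. Apply Lemma~\ref{lem:realize} and Markov's inequality to these events, at every point of a finite $\eta$-net of the ball $\|\mu\|_2\le D$. Both $\cQ^\cP_\mu$ and $\mathcal W_\mu$ are $1$-Lipschitz in $\mu$ for total variation. So, for small $\zeta$ and with probability at least $0.99$, the two laws agree on $\mathcal E_1$ and $\mathcal E_2$ up to $3\eta$ throughout the ball. Fix such a $\cP$.

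Under $\mathcal W_\mu$, the probability that some decoy has $\ip{u}{x}>D/2$ is at most $2M\delta\le2\eta$. Below, $o(1)$ tends to $0$ as $D\to\infty$, uniformly in everything else.

If $\ip{u}{\mu}\le3D/4$, then $\cQ^\cP_\mu(\mathcal E_1)=o(1)$ while $\cQ^\cP_{\mu^\star}(\mathcal E_1)=1-o(1)$. The coarse distance is therefore at least $0.99$.

Now suppose that $\ip{u}{\mu}>3D/4$. Let $Z$ be the set of points that are not the unique maximizer of $\ip{u}{\cdot}$ in their cell. A point of $Z$ either has $\ip{u}{x}\le D/2$ or has its cell in $\mathcal E_2$. So $Z$ has mass at most some $\eta'=o(1)$ under both Gaussians.

Let $p$ and $p^\star$ be the two Gaussian densities. Consider the event that the cell has a unique maximizer and that $p>p^\star$ there. Outside $Z$, its preimage agrees with the set $\{p>p^\star\}$. Hence
\[
\tv(\cQ^\cP_\mu,\cQ^\cP_{\mu^\star})\ge\tv(p,p^\star)-\int_Z|p-p^\star|.
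\]
The integral is at most $2\eta'$. By Cauchy--Schwarz, it is also at most $\big(\eta'(e^{\|\mu-\mu^\star\|_2^2}-1)\big)^{1/2}$. So it is $o(1)\cdot\min\{1,\|\mu-\mu^\star\|_2\}$. By \eqref{eq:tv}, this is at most $0.01\,\tv(p,p^\star)$ for large $D$.
\end{proof}

\subsection{Putting It Together}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Two independent uniform unit vectors satisfy $|\ip{u}{v}|>d^{-1/4}$ with probability at most $2e^{-\sqrt d/2}$. Since $d\ge C^8$ is large, there is a set $\mathcal U$ of at least $e^{\sqrt d/5}$ unit vectors with $|\ip{u}{v}|\le d^{-1/4}$ for all distinct $u,v\in\mathcal U$.

For $\mu^\star=Du$, the tuple defining $\mathcal W_{\mu^\star}$ has density $A_u=A(\ip{u}{x_1},\dots,\ip{u}{x_M})$ relative to $\gamma^{\otimes M}$. Write $\E_0$ for expectation under $\gamma^{\otimes M}$. We have $\|A\|_2^2\le b$, where $b=4e^{D^2}$. By Lemma~\ref{lem:moments}, $A^{=j}=0$ for $1\le j\le k$. Therefore, for distinct $u,v\in\mathcal U$,
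\[
\big|\E_0[(A_u-1)(A_v-1)]\big|=\Big|\sum_{j>k}\ip{u}{v}^j\|A^{=j}\|_2^2\Big|\le b\,d^{-(k+1)/4}.
\]

Define $\tau>0$ by $\tau^2=2b\,d^{-(k+1)/4}$. Say that a query $\phi$ \emph{detects} $u$ if $|\E_0[(A_u-1)\phi]|>\tau$. Suppose that $\phi$ detects $n$ vectors. Summing over them with suitable signs and applying Cauchy--Schwarz gives $n^2\tau^2\le nb+n^2\tau^2/2$. Hence
\[
n\le d^{(k+1)/4}=\exp\big(O(d^{1/4}\log d)\big).
\]
Also, $2\tau\le d^{-cD^2}$ for a small absolute constant $c$, because $k+1\ge D^2/1000$ and $d$ is large.

Consider an algorithm that makes at most $Q=2^{c\sqrt d}$ queries, each of tolerance at least $2\tau$. Fix its random bits. Record its queries and its output when every query $\phi$ is answered by $\E_0\phi$. Now draw $u$ uniformly from $\mathcal U$. Then draw $\cP$ from Lemma~\ref{lem:realize}, with $\zeta\le\tau/(100Q)$ small enough for Lemma~\ref{lem:ip}. Each of the following events has probability at most $0.01$.
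\begin{enumerate}[leftmargin=*]
\item Some recorded query detects $u$.
\item For some recorded query, the expectations under $\cQ^\cP_{Du}$ and $\mathcal W_{Du}$ differ by more than $\tau$.
\item The partition is not $0.99$-information preserving.
\item The recorded output is at distance less than $D/2$ from $Du$. This holds for at most one $u$, since the means are pairwise more than $D$ apart.
\end{enumerate}
Outside these events, the instance is admissible, all recorded answers are valid, and the output is wrong. Let the SQ oracle answer $\E_0\phi$ whenever that answer is valid. Averaging over the random bits shows that the algorithm fails with probability at least $0.96$ on some admissible instance.
\end{proof}

\subsection{Hardness at High Accuracy}\label{app:np}

\begin{proof}[Proof of Proposition~\ref{prop:np}]
We reduce from positive 1-in-3 SAT, which is NP-complete \cite{Sch}. For a formula with $n$ variables, put $d=2n$ and $\xi=1/(4n)$. For $X\sim\cN(\mu,I)$, let $v_i=\E\sgn(X_i)$. Consider the equations
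\[
v_i-v_{n+i}=0\quad\text{and}\quad v_iv_{n+i}-\xi^2=0\quad\text{for }i\in[n],
\qquad
v_i+v_j+v_l+\xi=0\quad\text{for each clause }\{i,j,l\}.
\]
Let $J$ be their number. Each summand is the mean of a $\pm1$ random variable that can be computed from $X$ and independent coins. The mechanism picks a uniform equation and then a uniform summand of it. It outputs the index of the equation and the value of that $\pm1$ variable.

Suppose that the formula is satisfiable. Set $v_i=v_{n+i}=\xi$ for true variables and $v_i=v_{n+i}=-\xi$ for false ones. This solves the equations, and the corresponding mean has $|\mu_i^\star|\le2\xi$, so $\|\mu^\star\|_2\le1$. The observations are then uniform on $[J]\times\{\pm1\}$, so we can generate them without knowing the assignment. For $\|\mu\|_2\le1$, each sign has probability at least $0.15$ given the equation. Rejection sampling therefore implements the oracle.

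Take $\eps=\xi^2/(800J)$. If $\wh\mu$ fits the observations within $\eps$ in total variation, then every equation holds at $\wh\mu$ up to an error of $8J\eps=\xi^2/100$. It follows that $|v_i^2-\xi^2|\le\xi^2/50$, and so $|v_i-\xi\sgn(v_i)|\le\xi/50$ for $i\in[n]$. The clause equations then force the three signs in each clause to sum to $-1$. These signs form a satisfying assignment, which we can verify. Since $d/\eps=\poly(n)$, the proposition follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact} (Estimation from Partially Exact Data)}\label{app:exact}

We show that the exact samples supply both hypotheses of Theorem~\ref{thm:param}. The argument adapts estimates for truncated Gaussians from \cite{DGTZ}. All claims are affine invariant, so in the analysis we take $\cN_\ts=\gamma$.

\subsection{An Initial Guess}

An exact sample has density at most $1/\beta$ relative to $\gamma$. Let $v$ be its mean and $S$ its covariance. Bessel's inequality in degrees one and two gives
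\[
\|v\|_2^2+\tfrac12\|S+vv^\top-I\|_F^2\le1/\beta,
\]
and hence $\|S-I\|_F\le3/\beta$. Every one-dimensional marginal has Lebesgue density at most $1/(\beta\sqrt{2\pi})$. A density bounded by $H$ has variance at least $1/(12H^2)$, so $S\succeq(\beta^2/2)I$.

The fourth moment of the norm of an exact sample is $O(d^2/\beta)$. By Chebyshev's inequality, $\poly(d/\beta)$ observations give an empirical mean and covariance of the exact samples with $\|(\wh v,\wh S)-(v,S)\|\le\beta^2/4$, with probability at least $0.99$. In that case,
\[
\|\wh v\|_2\le2/\sqrt\beta,\qquad\|\wh S-I\|_F\le4/\beta,\qquad(\beta^2/4)I\preceq\wh S\preceq(5/\beta)I.
\]
The algorithm passes to the coordinates $\wh S^{-1/2}(x-\wh v)$. There the truth is $\cN(-\wh S^{-1/2}\wh v,\wh S^{-1})$, up to a rotation. It belongs to $\Theta$ with $D=20/\beta^3$ and $\kappa=5/\beta^2$.

\subsection{Information Preservation}

Let $\theta\ne\ts$, and write $d\cN_\theta/d\gamma=e^g$, where $g$ is a nonzero polynomial of degree at most two. Then
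\[
\tv(\cN_\theta,\gamma)=\E_\gamma(1-e^g)_+\le\min\{1,\|g\|_2\}.
\]
The Carbery--Wright inequality \cite{CW} states that $\gamma(|g|\le t\|g\|_2)\le C\sqrt t$ for all $t>0$, with an absolute constant $C\ge1$. Take $t=(\beta/(2C))^2$ and $E=\{|g|>t\|g\|_2\}$. Then $\E_\gamma[s\mathbf 1_E]\ge\beta/2$. On $E$ we have $|e^g-1|\ge\frac12\min\{1,|g|\}\ge\frac t2\min\{1,\|g\|_2\}$. Counting only the exact observations,
\[
\tv(\cQ_\theta,\cQ_\ts)\ge\tfrac12\E_\gamma\big[s\,|e^g-1|\big]\ge\frac{\beta t}8\,\tv(\cN_\theta,\gamma).
\]
So the mechanism is $\alpha$-information preserving with $\alpha=\Omega(\beta^3)$.

Now $D$, $\kappa$, and $\alpha$ depend only on $\beta$. Apply Theorem~\ref{thm:param} in the new coordinates, with accuracy $c_\beta\eps$ for a sufficiently small $c_\beta>0$. The upper bound in \eqref{eq:tv} converts the parameter error into total variation error at most $\eps$. The total failure probability is at most $0.03$, which proves Theorem~\ref{thm:exact}.\qed

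\end{document}
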